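\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The Inverse $p$-Maxian Problem on Trees by Depth-First Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse $p$-maxian problem asks for a cheapest change of edge lengths that turns $p$ given vertices into a $p$-maxian. Nguyen showed in 2015 that, on a tree with $n$ vertices, the case $p=2$ takes $O(n\log n)$ time under Chebyshev norm and under bottleneck Hamming distance. We give a simpler proof. The constraints are sums along the root paths of the tree, so we traverse the tree and raise the budget whenever the current constraint fails. One loop handles both objectives, with no binary search, no longest path computation and no minimization of an envelope. Apart from one sorting step it takes linear time, which also lowers the bound for general $p$ from $O(p^2n\log n)$ to $O(n\log n+p^2n)$. The proof extends to zero vertex weights, for which the earlier optimality criterion fails.\\

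keywords: Location problem; $p$-Maxian; Inverse optimization; Tree; Depth-first search.
\end{abstract}

\section{Introduction}\label{sec:intro}

A location problem asks where facilities should be placed in a network. In its inverse version the places are given, and the data of the network have to be changed, as cheaply as possible, until these places are optimal.

For inverse median problems, Burkard et al.\ \cite{BPZ} gave an $O(n\log n)$ algorithm for one facility on a tree, and Guan and Zhang \cite{GZ} studied the Chebyshev norm and the Hamming distance. For inverse center problems on trees with variable edge lengths, these two objectives were treated by Nguyen and Sepasian \cite{NS}.

Among the problems with obnoxious facilities, the inverse 1-maxian problem on trees was solved by Gassner \cite{G08}. For $p\geq2$, Burkard et al.\ \cite{BFK} proved that it is optimal to occupy both ends of a longest path. Building on this, Nguyen \cite[Theorems 3 and 4]{N} obtained the result that concerns us here: \textit{the inverse 2-maxian problem on a tree has an $O(n\log n)$ algorithm under Chebyshev norm and under bottleneck Hamming distance.} The journal version, by Nguyen and Vui \cite{NV}, states the same bounds. We do not revisit the results of these papers on sum-type objectives. Further work on inverse obnoxious median problems on trees is due to Alizadeh et al.\ \cite{AAB18,AAB19}. The full texts of \cite{AAB18,AAB19,NV} were not available to us, and our comparisons refer to \cite{N}.

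The proof in \cite{N} for the Chebyshev norm has two phases. The first is a binary search that computes a longest path at every step. The second cuts the tree into branches, builds two families of linear functions, and minimizes their upper envelopes by an algorithm of Gassner \cite{G09}. Binary search followed by an affine computation is also the method of Zhang et al.\ \cite{Z26} for a related problem on root-leaf paths.

We replace both phases by a single loop, whose correctness rests on one invariant. The linear constraints are those of \cite{N}, and the greedy modification for a fixed budget comes from \cite{N,NS}; both are derived again below. Raising the budget to remove one violation after another is the scheme of B\'erczi et al.\ \cite{BMV}, who call an optimization oracle at every step. Our observation is that on a tree no oracle is needed. If the constraints are taken in depth-first order, each step takes constant time, and the familiar two-pointer count bounds the number of steps by $O(n)$.

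Section \ref{sec:maxian} proves the optimality criterion and derives the constraints. Section \ref{sec:cheb} gives the algorithm for the Chebyshev norm, and Section \ref{sec:ham} applies it to the Hamming distance. These sections replace the proof in \cite{N}, which needs positive vertex weights. Zero weights are allowed in the statement of the problem, and we settle them in Section \ref{sec:zero}. Running times count arithmetic operations and comparisons.

\section{The $p$-maxian problem on trees and its inverse}\label{sec:maxian}

Let $T=(V,E)$ be a tree with $n$ vertices, vertex weights $w_v\geq0$ and edge lengths $\ell_e\geq0$. Write $P(u,v)$ for the path between $u$ and $v$, and $d(u,v)$ for its length. A \textit{$p$-maxian} is a set $X$ of $p$ points, at vertices or on edges, that maximizes
\[
F(X)=\sum_{v\in V}w_v\max_{x\in X}d(v,x).
\]
A vertex $a$ is \textit{farthest from} $v$ if $d(v,u)\leq d(v,a)$ for all $u\in V$. Two vertices are \textit{mutually farthest} if each is farthest from the other. The ends of a longest path are an example. Recall that the three paths between any vertices $a,b,u$ have a common vertex, their \textit{median}, and that
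\begin{equation}\label{eq:cover}
P(a,b)\subseteq P(v,a)\cup P(v,b)\qquad\text{for every }v\in V.
\end{equation}

In part (b) of the next theorem, sufficiency is due to \cite{BFK} and necessity is stated in \cite{N}. Passing twice to a farthest vertex, as we do at the end of the proof, is the device of Handler \cite{H}.

\begin{theo}\label{thm:crit}(Maxian criterion)\\
Let $X$ be a set of $p\geq2$ vertices.
\begin{enumerate}
\item[(a)] $X$ is a $p$-maxian if and only if every vertex of positive weight has a farthest vertex in $X$.
\item[(b)] If $X$ contains two mutually farthest vertices, it is a $p$-maxian. The converse holds if all weights are positive.
\end{enumerate}
\end{theo}

\begin{proof}
Let $a,b$ be mutually farthest, let $u,v\in V$, and let $m$ be the median of $a,b,u$. By \eqref{eq:cover} and symmetry we may assume that $m$ lies on $P(v,b)$. From $d(a,u)\leq d(a,b)$ we get $d(m,u)\leq d(m,b)$, so $d(v,u)\leq d(v,m)+d(m,b)=d(v,b)$. Thus every vertex has $a$ or $b$ as a farthest vertex.

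No point of an edge is farther from $v$ than both ends of that edge, so $F\leq\sum_v w_v\max_{u\in V}d(v,u)$. We have just seen that every set containing two mutually farthest vertices attains this bound. This proves (a) and the first claim of (b).

Finally, let all weights be positive and let $X$ be a $p$-maxian. Let $s$ be an end of a longest path, of length $D$. By (a), some $a\in X$ is farthest from $s$ and some $b\in X$ is farthest from $a$. Then $d(a,b)\geq d(a,s)=D$, so $a$ and $b$ are mutually farthest. (If $a=b$, then $D=0$ and any two vertices of $X$ will do.)
\end{proof}

In the \textit{inverse $p$-maxian problem} we are given a set $X$ of $p\geq2$ vertices, costs $c_e\geq0$ and bounds $\bar x_e^+,\bar x_e^-\geq0$. A \textit{modification} is a choice of new lengths $\tilde\ell_e\in[\ell_e-\bar x_e^-,\ell_e+\bar x_e^+]$, and $\tilde d$ denotes the new distance. Lengths must stay non-negative, so we assume $\bar x_e^-\leq\ell_e$. Among the modifications that make $X$ a $p$-maxian, we have to find one of least cost
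\[
\max_{e\in E}\ C_e\bigl(|\tilde\ell_e-\ell_e|\bigr),
\]
or report that there is none. Under \textit{Chebyshev norm}, $C_e(x)=c_ex$. Under \textit{bottleneck Hamming distance}, $C_e(0)=0$ and $C_e(x)=c_e$ for $x>0$.

By Theorem \ref{thm:crit}, the basic task is to make a given vertex $a$ farthest from a given vertex $z$. This is the inverse eccentric vertex problem of Nguyen and Chassein \cite{NC}, taken with the costs above. Put $\sigma_e=1$ and $\bar x_e=\bar x_e^+$ for the edges of $P(z,a)$, and $\sigma_e=-1$ and $\bar x_e=\bar x_e^-$ for all other edges. The edge set of $P(a,v)$ is the symmetric difference of those of $P(z,a)$ and $P(z,v)$, so
\begin{equation}\label{eq:diff}
\tilde d(z,a)-\tilde d(z,v)=\sum_{e\in P(a,v)}\sigma_e\tilde\ell_e .
\end{equation}

\begin{defi}(Valid modification, see \cite{N,NS})\\
For $t\geq0$, let $x_e(t)$ be the largest $x\in[0,\bar x_e]$ with $C_e(x)\leq t$. The valid modification with budget $t$ is $\tilde\ell_e=\ell_e+\sigma_ex_e(t)$.
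\end{defi}

For the valid modification, \eqref{eq:diff} equals
\begin{equation}\label{eq:f}
f_v(t)=\sum_{e\in P(a,v)}\bigl(\sigma_e\ell_e+x_e(t)\bigr),
\end{equation}
which is nondecreasing and right-continuous in $t$. Let $\theta(z,a)$ be the least $t\geq0$ such that $f_v(t)\geq0$ for all $v\in V$, or $\infty$ if there is no such $t$.

\begin{prop}\label{prop:theta}
The least cost of making $a$ farthest from $z$ is $\theta(z,a)$. The least cost of making $a$ and $b$ mutually farthest is $\max\{\theta(a,b),\theta(b,a)\}$. Each value, if finite, is attained by the valid modification with that budget.
\end{prop}

\begin{proof}
Among the modifications of cost at most $t$, the valid one maximizes every term $\sigma_e\tilde\ell_e$, and hence maximizes \eqref{eq:diff} for all $v$ at once. So if any of them makes $a$ farthest from $z$, the valid one does, and this happens exactly when $t\geq\theta(z,a)$. The claim on mutually farthest vertices follows because the pairs $(a,b)$ and $(b,a)$ have the same valid modification.
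\end{proof}

Until Section \ref{sec:zero} we assume that all weights are positive. The optimal cost of the inverse $p$-maxian problem is then
\begin{equation}\label{eq:opt}
\min_{a,b\in X,\ a\neq b}\ \max\{\theta(a,b),\theta(b,a)\},
\end{equation}
where $\infty$ means infeasibility. A best pair yields optimal lengths in $O(n)$ time. It remains to compute $\theta(z,a)$.

\section{Problem under Chebyshev norm}\label{sec:cheb}

Here edge $e$ reaches its bound at the budget $\tau_e=c_e\bar x_e$. That is, $x_e(t)=t/c_e$ for $t<\tau_e$, and $x_e(t)=\bar x_e$ for $t\geq\tau_e$.

We sort the edges by $\tau_e$ and traverse $T$ by depth-first search from $a$. We keep a budget $t$, a set $S$ of \textit{saturated} edges, and, for the current vertex $v$, the affine function
\begin{equation}\label{eq:L}
L(s)=\sum_{e\in P(a,v)}\sigma_e\ell_e+\sum_{e\in P(a,v)\cap S}\bar x_e+\sum_{e\in P(a,v)\setminus S}\frac{s}{c_e}.
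\end{equation}
If the constraint of $v$ fails, we raise $t$ until it holds or the next edge reaches its bound.

\begin{algorithm}[H]
\caption{Computation of $\theta(z,a)$}\label{alg}
\begin{algorithmic}[1]
\STATE $t:=0$ and $S:=\{e\in E:\tau_e=0\}$
\FOR{each vertex $v$, in depth-first order from $a$}
\WHILE{$L(t)<0$}
\STATE \textbf{if} $S=E$ \textbf{then return} $\infty$
\STATE let $e$ be the first edge of the sorted list that is not in $S$
\STATE \textbf{if} $L(\tau_e)\geq0$ \textbf{then} $t:=$ the zero of $L$ \textbf{else} $t:=\tau_e$ and $S:=S\cup\{e\}$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} $t$
\end{algorithmic}
\end{algorithm}

Edges with $c_e=0$ belong to $S$ from the start, so \eqref{eq:L} is well defined. Let $\tau$ be the least $\tau_e$ with $e\notin S$, or $\infty$ if $S=E$. Line 6 moves $t$ to a point of $[t,\tau]$, because in its first case $L(t)<0\leq L(\tau)$. Hence $t$ never decreases, and at all times $\tau_e\leq t$ for $e\in S$ and $t\leq\tau_e$ for $e\notin S$. Comparing \eqref{eq:L} with \eqref{eq:f} term by term, we obtain
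\begin{equation}\label{eq:inv}
L(t)\leq f_v(t)\qquad\text{and}\qquad L=f_v\ \text{ on }[t,\tau).
\end{equation}
This shows that the output is $\theta(z,a)$.
\begin{itemize}
\item \textit{A finite output satisfies all constraints.} When the loop for $v$ ends, $f_v(t)\geq L(t)\geq0$, and $f_v(t)$ cannot decrease afterwards.
\item \textit{Every budget below the output violates a constraint.} When line 6 moves $t$ to $t'$, we have $L(t)<0$ and $L(t')\leq0$, so $f_v=L<0$ on $[t,t')$. When line 4 returns $\infty$, the function $L$ is a negative constant, so $f_v<0$ on $[t,\infty)$.
\end{itemize}

For the running time, store $L$ by its two coefficients and mark the edges of the current path $P(a,v)$. When the search crosses an edge, we add or remove the terms of that edge in \eqref{eq:L}. When a marked edge joins $S$, we replace $s/c_e$ by $\bar x_e$. Each update takes constant time, and the search makes $2(n-1)$ crossings. Each pass through the while loop either saturates a new edge or is the last pass for its vertex, so there are fewer than $2n$ passes. Thus Algorithm \ref{alg} takes $O(n)$ time once the edges are sorted.

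For $p=2$, formula \eqref{eq:opt} needs two runs. In general it needs $p(p-1)$ runs, but still only one sort: we order the $2(n-1)$ numbers $c_e\bar x_e^{\pm}$ in advance, and extract the list for each run in $O(n)$ time. We have proved the following.

\begin{theo}\label{thm:cheb}
Under Chebyshev norm, $O(n\log n)$ time suffices for the inverse 2-maxian problem on a tree, and $O(n\log n+p^2n)$ time for the inverse $p$-maxian problem.
\end{theo}

\section{Problem under bottleneck Hamming distance}\label{sec:ham}

Now put $\tau_e=c_e$, so that $x_e(t)=0$ for $t<\tau_e$, and $x_e(t)=\bar x_e$ for $t\geq\tau_e$. Delete the last sum in \eqref{eq:L} and run Algorithm \ref{alg} unchanged. For $s\geq t$, the difference $f_v(s)-L(s)$ is the sum of $x_e(s)$ over $e\in P(a,v)\setminus S$. It is non-negative and vanishes for $s<\tau$. So \eqref{eq:inv} holds again, and the rest of Section \ref{sec:cheb} applies, with the numbers $c_e$ sorted in advance.

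\begin{theo}\label{thm:ham}
Under bottleneck Hamming distance, $O(n\log n)$ time suffices for the inverse 2-maxian problem on a tree, and $O(n\log n+p^2n)$ time for the inverse $p$-maxian problem.
\end{theo}

\section{Problem with zero vertex weights}\label{sec:zero}

If weights may vanish, a 2-maxian need not span a longest path, contrary to \cite[Theorem 1]{N}. Take a star with leaves $a,b,u$ at distances $2,1,2$ from the center, and give positive weight to $u$ alone. Then $\{a,b\}$ is a 2-maxian, although $d(a,b)<d(a,u)$. We show that all such exceptions are covered by $p$ further runs of Algorithm \ref{alg}.

Let $W$ be the set of vertices of positive weight. If $W$ is empty, no change is needed, so assume it is not. For a vertex $a$, let $z_a$ be the lowest common ancestor of $W$ when $T$ is rooted at $a$. It does not depend on the lengths, and is found in $O(n)$ time by counting the vertices of $W$ in every subtree.

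\begin{prop}\label{prop:zero}(Criterion for non-negative weights)\\
A set $X$ of $p\geq2$ vertices is a $p$-maxian if and only if it contains two mutually farthest vertices, or a vertex $a$ that is farthest from $z_a$.
\end{prop}

\begin{proof}
Let $W_a$ be the set of those $v\in W$ from which $a$ is farthest. For $v\in W$ the vertex $z_a$ lies on $P(v,a)$, so for every $u\in V$,
\[
d(v,a)-d(v,u)\geq d(z_a,a)-d(z_a,u),
\]
with equality if $z_a$ lies on $P(v,u)$. Now $z_a$ lies on the path between some two vertices of $W$, possibly equal. By \eqref{eq:cover}, for each $u$ one of these two gives equality. Hence $W_a=W$ if and only if $a$ is farthest from $z_a$. Together with Theorem \ref{thm:crit}, this proves sufficiency.

Conversely, let $X$ be a $p$-maxian, so that the sets $W_a$ with $a\in X$ cover $W$. If one of them equals $W$, we are done. Otherwise they do not form a chain, so there are $a,b\in X$ such that neither of $W_a,W_b$ contains the other. We claim that $a$ and $b$ are mutually farthest.

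Let $u\in V$ and let $m$ be the median of $a,b,u$. By symmetry, assume $d(m,a)\leq d(m,b)$, and choose $v\in W_a\setminus W_b$. Since $d(v,b)<d(v,a)\leq d(v,m)+d(m,b)$, the vertex $m$ is not on $P(v,b)$. It is on $P(b,u)$, so by \eqref{eq:cover} it is on $P(v,u)$. Therefore
\[
d(m,u)=d(v,u)-d(v,m)\leq d(v,a)-d(v,m)\leq d(m,a)\leq d(m,b).
\]
This gives $d(b,u)\leq d(b,a)$ and $d(a,u)\leq d(a,b)$, as claimed.
\end{proof}

Proposition \ref{prop:theta} and Algorithm \ref{alg} do not involve the weights. So the optimal cost is the minimum of \eqref{eq:opt} and the $p$ numbers $\theta(z_a,a)$ with $a\in X$, and the corresponding valid modification attains it. The additional work is $O(pn)$.

\begin{theo}
Theorems \ref{thm:cheb} and \ref{thm:ham} hold for arbitrary non-negative vertex weights.
\end{theo}

\section{Conclusion}

Under Chebyshev norm and under bottleneck Hamming distance, the inverse 2-maxian problem on a tree is solved by one sort and two runs of a linear-time traversal, or four runs if some weights vanish. The same traversal solves the inverse $p$-maxian problem in $O(n\log n+p^2n)$ time. It would be interesting to find an equally short argument that avoids the sorting step or the enumeration of all pairs in $X$.

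\begin{thebibliography}{99}

\bibitem{AAB18} B. Alizadeh, E. Afrashteh and F. Baroughi, Combinatorial algorithms for some variants of inverse obnoxious median location problem on tree networks, J. Optim. Theory Appl. 178, 914--934, 2018.

\bibitem{AAB19} B. Alizadeh, E. Afrashteh and F. Baroughi, Inverse obnoxious $p$-median location problems on trees with edge length modifications under different norms, Theoret. Comput. Sci. 772, 73--87, 2019.

\bibitem{BMV} K. B\'erczi, L.M. Mendoza-Cadena and K. Varga, Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives, arXiv:2302.13411, 2023.

\bibitem{BFK} R.E. Burkard, J. Fathali and H.T. Kakhki, The $p$-maxian problem on a tree, Oper. Res. Lett. 35, 331--335, 2007.

\bibitem{BPZ} R.E. Burkard, C. Pleschiutschnig and J. Zhang, Inverse median problems, Discrete Optim. 1, 23--39, 2004.

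\bibitem{G08} E. Gassner, The inverse 1-maxian problem with edge length modification, J. Comb. Optim. 16, 50--67, 2008.

\bibitem{G09} E. Gassner, Up- and downgrading the 1-center in a network, European J. Oper. Res. 198, 370--377, 2009.

\bibitem{GZ} X. Guan and B. Zhang, Inverse 1-median problem on trees under weighted Hamming distance, J. Global Optim. 54, 75--82, 2012.

\bibitem{H} G.Y. Handler, Minimax location of a facility in an undirected tree graph, Transportation Sci. 7, 287--293, 1973.

\bibitem{N} K.T. Nguyen, The inverse $p$-maxian problem on trees with variable edge lengths, arXiv:1504.02830, 2015.

\bibitem{NC} K.T. Nguyen and A. Chassein, Inverse eccentric vertex problem on networks, Cent. Eur. J. Oper. Res., doi:10.1007/s10100-014-0367-2, 2014.

\bibitem{NS} K.T. Nguyen and A.R. Sepasian, The inverse 1-center problem on trees with variable edge lengths under Chebyshev norm and Hamming distance, J. Comb. Optim., doi:10.1007/s10878-015-9907-5, 2015.

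\bibitem{NV} K.T. Nguyen and P.T. Vui, The inverse $p$-maxian problem on trees with variable edge lengths, Taiwanese J. Math. 20(6), 1437--1449, 2016.

\bibitem{Z26} Q. Zhang, Y. Wang, X. Li, J. Jia, X. Guan and P.M. Pardalos, The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees, arXiv:2610.23710, 2026.

\end{thebibliography}

\end{document}
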